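# Order Preservation for Counterfactual Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Du (2025) showed that Markovian triangular monotonic structural causal models (TM-SCMs) with a known causal order are identified on the whole counterfactual layer $\mathcal L_3$. We replace this sufficient condition by a characterization. Call an SCM *ordered* if its mechanisms never reverse the ranking of two units under prescribed Borel linear orders. We prove that the identification theorem holds for ordered SCMs on arbitrary standard Borel spaces, without triangularity or invertibility. Conversely, a measurably defined class of mechanisms must be ordered if it fits all finitely supported laws at three parent values and identifies counterfactuals for every noise law. For smooth invertible mechanisms we prove a rigidity theorem. A group of diffeomorphisms of $\mathbb R^d$ that contains the translations and fits all Gaussian mixtures identifies counterfactuals if and only if its elements are triangular and increasing in a common basis. We also show that $\mathcal L_3$-consistency coincides with exogenous isomorphism once redundant noise is removed.

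## 1 Introduction

A counterfactual question asks how one unit would have responded under other circumstances. Data can at best reveal the law of the response under each circumstance separately, so the joint law has to come from an assumption on the mechanisms. Such joint laws form the top layer $\mathcal L_3$ of the Pearl Causal Hierarchy (Bareinboim et al., 2022).

For scalar variables the usual assumption is monotonicity in the noise (Lu et al., 2020; Nasr-Esfahany et al., 2023). Chen and Du (2025) extended it to vectors and to all of $\mathcal L_3$. They proved that exogenous isomorphism implies $\mathcal L_3$-consistency, and that Markovian TM-SCMs are identified up to exogenous isomorphism. Later work treats optimal transport mechanisms (Ribeiro et al., 2025), changes of orientation (Tan et al., 2026) and auxiliary covariates (Braun et al., 2026). The vector-valued identification results in these works assume invertible mechanisms. They do not determine which other classes of mechanisms could serve.

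This paper answers that question for expressive classes with an unspecified noise law. Section 3 gives a converse to the exogenous isomorphism theorem (Theorem 3.3). Section 4 introduces ordered SCMs, a class strictly larger than TM-SCMs, and proves that they are identifiable (Theorem 4.5). Section 5 proves that order preservation is also necessary (Theorem 5.2). Section 6 returns to smooth bijections. There, up to a linear change of coordinates, triangular monotonicity is the only expressive extension of additive noise that keeps identifiability (Theorem 6.1). Full proofs are in Appendix A.

## 2 Preliminaries

**Notation.** All spaces are standard Borel and all maps are Borel. We write $g_\sharp\mu$ for a pushforward and call a set of full measure *conull*. A map $T:\mathbb R^d\to\mathbb R^d$ is *triangular monotonic* (TM) if each $T_j$ depends only on $y_1,\dots,y_j$ and is strictly monotone in $y_j$, in a direction that depends only on $j$. These directions form its *signature*. It is *TMI* if all of them are increasing. Gaussians are nondegenerate, and Gaussian mixtures are finite.

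### 2.1 Structural Causal Model

Fix endogenous spaces $\Omega_1,\dots,\Omega_n$, listed in a causal order shared by all models. The points of $\mathcal X_i=\prod_{j<i}\Omega_j$ are the *contexts* of node $i$.

An SCM $\mathcal M$ consists of mechanisms $f_i:\mathcal X_i\times\mathcal U_i\to\Omega_i$ and a law $P_{\mathbf U}$ on $\prod_i\mathcal U_i$. The equations $V_i=f_i(\mathbf V_{<i},U_i)$ define the solution map $\mathbf V=\Gamma(\mathbf U)$.

The model is *Markovian* if $P_{\mathbf U}=\bigotimes_iP_{U_i}$. Throughout we assume at least $P_{\mathbf U}\ll\bigotimes_iP_{U_i}$, which allows any confounding with a joint density.

A *bijective SCM* (BSCM) has bijective sections $f_i(x,\cdot)$. A *TM-SCM* is a BSCM with $\mathcal U_i=\Omega_i=\mathbb R^{d_i}$ whose sections are TM, with a signature independent of $x$ (Chen and Du, 2025, Proposition 5.3).

### 2.2 Pearl Causal Hierarchy

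An intervention $\mathbf a=(a_j)_{j\in S}$ replaces $f_j$ by the constant $a_j$ for $j\in S$, where $S$ may be empty. It gives the potential response $\mathbf V_{[\mathbf a]}=\Gamma_{[\mathbf a]}(\mathbf U)$.

We write $\mathcal M\sim_{\mathcal L_2}\mathcal M'$ if each $\mathbf V_{[\mathbf a]}$ has the same law in both models. We write $\mathcal M\sim_{\mathcal L_3}\mathcal M'$ if each finite tuple $(\mathbf V_{[\mathbf a^1]},\dots,\mathbf V_{[\mathbf a^m]})$ does.

Let $\kappa_i(x)$ be the law of $f_i(x,U_i)$. It is an $\mathcal L_2$ quantity. In a Markovian model it is also a version of the conditional law of $V_i$ given $\mathbf V_{<i}=x$.

### 2.3 Counterfactual Identification

The result we improve is Corollary 5.4 of Chen and Du (2025). It states that Markovian TM-SCMs with the same causal order and the same positive observational density are exogenously isomorphic, and hence $\mathcal L_3$-consistent.

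That statement needs a convention on null sets. The mechanisms $f_2(x,u)=u$ and $f_2(x,u)=u+\mathbf 1\{x=0\}$ give the same observational law when $V_1$ is Gaussian, yet they differ when $V_1$ is set to $0$. One must therefore either discard a null set of intervention values or assume continuity. Theorem 4.5 covers both readings.

## 3 Exogenous Isomorphism

**Definition 3.1 (Exogenous Isomorphism).** The model $\mathcal M'$ is a *factor* of $\mathcal M$ if there is $\mathbf h=(h_i)_i$, with $h_i:\mathcal U_i\to\mathcal U_i'$, such that $\mathbf h_\sharp P_{\mathbf U}=P'_{\mathbf U}$ and
$$f_i'(x,h_i(U_i))=f_i(x,U_i)\quad\text{a.s., for each } i \text{ and each } x\in\mathcal X_i. \tag{1}$$
If each $h_i$ is also a bijection between conull Borel sets, we write $\mathcal M\sim_{\mathrm{EI}}\mathcal M'$.

This is the relation of Chen and Du taken modulo null sets, where the null set in (1) may depend on $x$. Noise that no mechanism uses is invisible in $\mathcal L_3$, so a converse to their Theorem 3.2 must first remove it.

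**Definition 3.2 (Reduced SCM).** An SCM is *reduced* if for each $i$ there are countably many contexts $x^k$ such that $u\mapsto(f_i(x^k,u))_k$ is injective on a conull Borel set. A *reduction* of $\mathcal M$ is a reduced factor of $\mathcal M$.

**Theorem 3.3 ($\sim_{\mathcal L_3}$ Is $\sim_{\mathrm{EI}}$ After Reduction).** *Every SCM has a reduction. Two SCMs are $\mathcal L_3$-consistent if and only if their reductions are exogenously isomorphic. In particular, $\sim_{\mathcal L_3}$ and $\sim_{\mathrm{EI}}$ coincide on reduced SCMs, which include all BSCMs.*

**Sketch of proof.** Replace each noise value by its responses in a countable dense family of contexts. The joint law of these responses is an $\mathcal L_3$ quantity. See Appendix A.1.

## 4 Ordered SCM

An *order field* on $\Omega$ over $\mathcal X$ is a family $(<_x)_{x\in\mathcal X}$ of strict linear orders on $\Omega$ such that $\{(x,y,y'):y<_xy'\}$ is Borel. Fix an order field for each node.

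**Definition 4.1 (Ordered SCM).** A mechanism $f$ is *order preserving* if
$$f(x,u)<_xf(x,u')\ \Longrightarrow\ f(x',u)\le_{x'}f(x',u') \tag{2}$$
for all $x,x',u,u'$. An SCM is *ordered* if, for each $i$ and each pair $x,x'\in\mathcal X_i$, the mechanism $f_i$ satisfies (2) for all $u,u'$ in some conull Borel set.

**Proposition 4.2.** *Every TM-SCM is ordered for the lexicographic orders on the spaces $\mathbb R^{d_i}$.*

*Proof.* If $u,u'$ first differ in coordinate $j$, so do $f_i(x,u)$ and $f_i(x,u')$. The sign of that difference is determined by $u_j'-u_j$ and the signature, so it does not depend on $x$. ∎

The class is much larger than that of TM-SCMs. Any mechanism that is nondecreasing from some linearly ordered noise space satisfies (2). This allows ties, atoms, singular laws and noise of any dimension. It covers infinite triangular systems on $\mathbb R^{\mathbb N}$. Since the order may depend on $x$, it also covers prescribed sign reversals and changes of coordinate order between contexts.

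The assumption places no restriction on the observational law.

**Proposition 4.3 (Existence).** *For any order fields and any law $P_{\mathbf V}$, some Markovian ordered SCM generates $P_{\mathbf V}$.*

### 4.1 $\sim_{\mathcal L_3}$-Identification for Ordered SCM

A subset of a product of linearly ordered spaces is a *chain* if it contains no two points $y,y'$ with $y_k<y_k'$ and $y_l'<y_l$ for some $k,l$. A law is *comonotone* if it is carried by a Borel chain.

**Lemma 4.4.** *On a finite product of spaces with Borel linear orders, at most one comonotone law has given marginals.*

On the real line this is classical, and follows by comparing distribution functions. That argument does not suffice in general. For a law with a density on lexicographic $\mathbb R^2$, the lower sets detect only the first coordinate. Our proof uses an ergodic decomposition.

**Theorem 4.5 ($\mathcal L_3$-ID from Order Preservation).** *Let $\mathcal M,\mathcal M'$ be ordered for the same order fields. In (i)–(iii), let both be Markovian.*

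(i) *If $\mathcal M\sim_{\mathcal L_2}\mathcal M'$, then $\mathcal M\sim_{\mathcal L_3}\mathcal M'$.*

(ii) *Suppose both generate $P_{\mathbf V}$, and $P_{\mathbf V_{<j}}\otimes P_{V_j}\ll P_{\mathbf V_{\le j}}$ for all $j$. After discarding, for each $S$, a $\bigotimes_{j\in S}P_{V_j}$-null set of intervention values, every finite tuple of potential responses has the same law in both models.*

(iii) *Suppose the $\Omega_i$ are Polish, both models generate the same $P_{\mathbf V}$ of full support, and all $\kappa_i,\kappa_i'$ are weakly continuous. Then $\mathcal M\sim_{\mathcal L_3}\mathcal M'$.*

(iv) *Without Markovianity, if all sections $f_i(x,\cdot)$ and $f_i'(x,\cdot)$ are injective, then $\mathcal M\sim_{\mathcal L_2}\mathcal M'$ implies $\mathcal M\sim_{\mathrm{EI}}\mathcal M'$ and $\mathcal M\sim_{\mathcal L_3}\mathcal M'$.*

**Sketch of proof.** By (2), the responses of one node in finitely many contexts have a comonotone law. Lemma 4.4 determines it from $\kappa_i$, and we proceed along the causal order. See Appendix A.2.

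A positive density implies the overlap condition in (ii) and the support condition in (iii). By Proposition 4.2 and Theorem 3.3, the theorem therefore contains Corollary 5.4 of Chen and Du under both readings in Section 2.3.

## 5 Identifying Mechanism Classes

We now ask whether some other assumption could do the same work. Consider one node, with context space $\mathcal X$ and outcome space $\Omega$. Let $\mathcal F$ be any class of mechanisms $f:\mathcal X\times\mathcal U_f\to\Omega$. A *model in $\mathcal F$* is some $f\in\mathcal F$ together with an arbitrary law for its noise $U$.

**Definition 5.1.** The class $\mathcal F$ is

- *identifying* if, for every finite $C\subset\mathcal X$, the laws of $f(x,U)$ for $x\in C$ determine the law of $(f(x,U))_{x\in C}$ among models in $\mathcal F$;
- *pairwise identifying* if this holds whenever $|C|=2$;
- *universal* if any three finitely supported laws, assigned to any three distinct contexts, are the laws of $f(x,U)$ in some model in $\mathcal F$;
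- *definable* if the tuples $(x,x',f(x,u),f(x,u'),f(x',u),f(x',u'))$, with $f\in\mathcal F$ and $x\ne x'$, form an analytic set.

The first property is observational identifiability in the Markovian model $X\to Y$ when $X$ has support $C$. Definability is automatic if $\mathcal X$ and $\Omega$ are countable. It also holds for every class with a jointly Borel parametrization.

**Theorem 5.2 (Order Preservation from ID).** *Let $|\mathcal X|\ge3$, and let $\mathcal F$ be universal and definable. The following are equivalent.*

(a) *$\mathcal F$ is identifying.*

(b) *$\mathcal F$ is pairwise identifying.*

(c) *There is an order field for which every $f\in\mathcal F$ is order preserving.*

*The field is unique up to reversing all its orders at once. Conversely, for every order field, the class of all order preserving mechanisms is universal, definable and identifying.*

Thus the maximal universal, definable, identifying classes correspond exactly to order fields up to reversal.

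**Sketch of proof.** Populations of two units assign a sign to any two pairs of outcomes in different contexts. Consistency over three contexts forces these signs to come from an orientation of each pair. Fitting a three-point law against a two-point law makes the orientation transitive. See Appendix A.3.

**Remark 5.3 (Three contexts are needed).** Let $\mathcal X=\{0,1\}$ and $|\Omega|=3$. Regard a unit as moving from $f(0,u)$ to $f(1,u)$, and let $\mathcal F$ consist of the mechanisms in which no value is both left and entered.

For marginals $\mu,\nu$, the mass staying at $y$ must be $\min(\mu\{y\},\nu\{y\})$. The remaining flow has at most one source or at most one sink, so it is determined. Hence $\mathcal F$ fits every pair of laws and is identifying.

Yet (c) fails. The mechanism $f(x,u)=u$ forces the two orders to agree, say $a<b<c$. The permitted pair of units $a\to c$ and $b\to b$ then violates (2).

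Requiring the class to contain the additive noise models singles out the lexicographic order.

**Corollary 5.4.** *Let $\Omega=\mathbb R^d$ and $|\mathcal X|\ge3$. Let $\mathcal F$ be universal, definable and identifying, and let it contain all mechanisms $b(x)+u$. Then there is a basis in which every $<_x$ is the lexicographic order. If $f\in\mathcal F$ has bijective sections and continuous counterfactual transports $f(x',\cdot)\circ f(x,\cdot)^{-1}$, these transports are TMI in that basis.*

## 6 Triangular Monotonic SCM

Bijections cannot fit a two-point law against a three-point law, so Theorem 5.2 does not apply to classes consisting only of normalizing flows. We treat these separately, and ask them to fit only smooth laws.

Let $|\mathcal X|\ge2$ and let $G$ be a group of $C^\infty$ diffeomorphisms of $\mathbb R^d$. Let $\mathcal F_G$ consist of the mechanisms whose sections lie in $G$. Call $G$ *expressive* if every Gaussian mixture is the image of the standard Gaussian under some element of $G$. The smooth TMI diffeomorphisms form an expressive group, because Knothe–Rosenblatt maps between Gaussian mixtures are smooth. We assume neither that $G$ is closed nor that it is definable.

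**Theorem 6.1 (Triangular Monotonicity from ID).** *Let $G$ be expressive and contain the translations. The following are equivalent.*

(a) *$\mathcal F_G$ is identifying.*

(b) *No element of $G$ exchanges two distinct points.*

(c) *There is a basis of $\mathbb R^d$ in which every element of $G$ is TMI.*

*If $G$ also contains the linear maps $Dg(y)$ for all $g\in G$ and $y\in\mathbb R^d$, these are equivalent to:*

(d) *$\mathcal F_G$ is identifying when only Gaussian noise laws are allowed.*

The extra hypothesis for (d) holds whenever $G$ is defined by requiring all Jacobians to lie in a given matrix group.

**Sketch of proof.** The Jacobians of $G$ give a matrix Lie algebra. Counting Taylor coefficients shows that expressiveness puts many rank-one matrices in this algebra, and these determine its orbits. If (c) fails, some Jacobian reverses a vector, and the implicit function theorem turns this into an exact exchange of two nearby points. See Appendix A.4.

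**Remark 6.2 (The group structure is forced).** Let $\Phi$ be any set of diffeomorphisms, with transports $\mathcal K=\{\phi'\circ\phi^{-1}:\phi,\phi'\in\Phi\}$. Let $\mathcal D$ be a nonempty $\mathcal K$-invariant family of laws of full support. Suppose mechanisms with sections in $\Phi$ fit every triple of laws from $\mathcal D$, and are pairwise identifying for marginals in $\mathcal D$.

Then at most one element of $\mathcal K$ carries $\mu\in\mathcal D$ to a given law, since two such elements agree $\mu$-almost everywhere. Given $K,K'\in\mathcal K$, fit $(\mu,K_\sharp\mu,(K'K)_\sharp\mu)$ by sections $\phi_0,\phi_1,\phi_2$. Uniqueness gives $K=\phi_1\phi_0^{-1}$ and $K'=\phi_2\phi_1^{-1}$, so $K'K\in\mathcal K$. Thus $\mathcal K$ is a group, and it acts transitively on $\mathcal D$.

## 7 Related Works

**Isomorphism and counterfactual equivalence.** Exogenous isomorphism is due to Chen and Du (2025). Nasr-Esfahany et al. (2023, Proposition 6.2) prove an equivalence like Theorem 3.3 for one bijective mechanism. Representing noise by its responses goes back to Balke and Pearl (1994), and De Lara (2025) develops this into a description of counterfactual equivalence for Markovian models. Theorem 3.3 is a modest extension of these ideas. Our main contributions are Theorems 4.5, 5.2 and 6.1.

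**Identifiable mechanism classes.** Rank preservation for real outcomes is an old assumption (Doksum, 1974; Heckman et al., 1997), used recently by Wu et al. (2025). Dance and Bloem-Reddy (2024) describe counterfactuals by transports with values in a group, and prove uniqueness results for triangular ones. Section 6 adopts their viewpoint.

Tan et al. (2026) allow invertible mechanisms to change orientation. Their condition compares observationally equivalent models and is shown to be equivalent to exogenous isomorphism. Ours concerns a single model and does not need invertibility.

Ribeiro et al. (2025) use Brenier maps from a fixed noise law. Braun et al. (2026) show that the resulting counterfactuals depend on that law, whereas triangular ones do not. They also describe the ambiguity that remains when covariates are observed. Theorems 5.2 and 6.1 determine which expressive classes are free of dependence on the noise law.

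**Couplings and transformation groups.** Backhoff-Veraguas et al. (2017) characterize the Knothe–Rosenblatt coupling among bicausal plans, so the triangular structure is given in advance. Bianchini and Caravenna (2009) obtain uniqueness of transport plans from measurable linear preorders. Theirs is the closest precedent for Lemma 4.4, which we prove directly.

Proposition 4.3 iterates the randomized transform of Rosenblatt (1952) and Rüschendorf (2009). Covington and Miller (2026) study such transforms on standard Borel spaces. The coefficient count in Lemma A.3 borrows from Cartan's theory of infinite transformation groups (Singer and Sternberg, 1965).

## 8 Conclusion

When the noise law is unspecified, order preservation is necessary and sufficient for a universal, definable class to identify counterfactuals. Among expressive groups of diffeomorphisms that extend additive noise, it reduces to triangular monotonicity.

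The results have three limits. The causal order and the order fields are assumptions, and by Proposition 4.3 the observational law cannot select them. Classes with a fixed noise law lie outside the necessity theorems. Finally, those theorems test identifiability on atomic noise, except in Theorem 6.1(d). We do not know whether noise with positive densities suffices for every closed group $G$.

## A Proofs

We use the following standard facts.

- Borel injections map Borel sets to Borel sets. An analytic set with analytic complement is Borel. Analytic sets are universally measurable (Kechris, 1995, Theorems 15.1, 14.11 and 21.10).
- An invariant probability of a Borel map is an average of ergodic invariant probabilities (Einsiedler and Ward, 2011, Theorem 6.2).
- Each Lie subalgebra $\mathfrak l\subset\mathfrak{gl}_e(\mathbb R)$ is the Lie algebra of a unique connected immersed subgroup $L$. A smooth map into $GL_e(\mathbb R)$ with values in $L$ is smooth into $L$. A smooth curve with $B(0)=I$ and $B^{-1}B'\in\mathfrak l$ stays in $L$ (Lee, 2013, Chapter 19).

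### A.1 Exogenous Isomorphism

**Lemma A.1.** *If (1) holds, then $\Gamma'_{[\mathbf a]}\circ\mathbf h=\Gamma_{[\mathbf a]}$ holds $P_{\mathbf U}$-a.s. for every $\mathbf a$. Hence a model is $\mathcal L_3$-consistent with each of its factors.*

*Proof.* Under $\bigotimes_iP_{U_i}$, the first $i-1$ coordinates of $\Gamma_{[\mathbf a]}(\mathbf U)$ are independent of $U_i$. By Fubini's theorem we may substitute them for $x$ in (1). Induction on $i$ gives the identity under the product measure, and therefore under $P_{\mathbf U}$. If also $\mathbf h_\sharp P_{\mathbf U}=P'_{\mathbf U}$, finite tuples of potential responses have equal laws. ∎

**Lemma A.2.** *Let $\mathcal M,\mathcal M'$ be reduced. Suppose that, for each $i$, the processes $(f_i(x,U_i))_x$ and $(f_i'(x,U_i'))_x$ have the same finite-dimensional laws. Then there are bijections $h_i$ between conull Borel sets that satisfy (1). If $\mathcal M\sim_{\mathcal L_3}\mathcal M'$, then also $\mathbf h_\sharp P_{\mathbf U}=P'_{\mathbf U}$.*

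*Proof.* Merge the two countable families of contexts from Definition 3.2. Set $r_i(u)=(f_i(x^k,u))_k$, and define $r_i'$ likewise. These maps are injective on conull Borel sets, and $r_i(U_i)$ and $r_i'(U_i')$ have the same law. The images of the two sets are Borel and conull for that law. Over their intersection, $h_i=(r_i')^{-1}\circ r_i$ is a Borel bijection between conull sets. Extend it by a constant.

Fix $x$. The pair $(r_i'(U_i'),f_i'(x,U_i'))$ lies a.s. on the graph of $f_i'(x,(r_i')^{-1}(\cdot))$. The pair $(r_i(U_i),f_i(x,U_i))$ has the same law, so it lies there too. This is (1).

Every $f_i(x^k,U_i)$ is a coordinate of a potential response. Under $\mathcal L_3$-consistency, $(r_i(U_i))_i$ and $(r_i'(U_i'))_i$ therefore have the same joint law. Applying the maps $(r_i')^{-1}$ gives the last claim. ∎

For BSCMs one context suffices in this proof, and $h_i$ is then a bijection of the whole noise spaces.

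**Proof of Theorem 3.3.** Identify $\Omega_i$ with a Borel subset of $[0,1]$. Since $L^1(P_{U_i})$ is separable, there are contexts $x^k$ whose sections $f_i(x^k,\cdot)$ are dense among all sections. Put $r_i(u)=(f_i(x^k,u))_k$. Then each section is a.s. equal to a function of $r_i$.

Let $P_i(du\mid z)$ be a regular conditional law of $U_i$ given $r_i(U_i)=z$. Define
$$f_i^\circ(x,z)=\int f_i(x,u)\,P_i(du\mid z),$$
replacing the value by a fixed point of $\Omega_i$ when it falls outside $\Omega_i$. This map is jointly Borel, and $f_i^\circ(x,r_i(U_i))=f_i(x,U_i)$ a.s. for every $x$.

The law $\mathbf r_\sharp P_{\mathbf U}$ is absolutely continuous with respect to the product of its marginals, so we obtain a factor of $\mathcal M$. It is reduced because $f_i^\circ(x^k,z)=z_k$ a.s.

By Lemma A.1, passing to a reduction preserves $\mathcal L_3$, and $\sim_{\mathrm{EI}}$ implies $\sim_{\mathcal L_3}$. Lemma A.2 gives the converse for reduced models. ∎

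### A.2 Ordered SCM

**Proof of Lemma 4.4.** First take two factors $\mathcal Y\times\mathcal Z$. Let $\pi,\pi'$ be carried by Borel chains $C,C'$, and let both have marginals $\mu,\nu$. Let $T$ be the set of $(y,z)$ such that $y$ is an atom of $\mu$ or $z$ is an atom of $\nu$.

*Step 1: $\pi$ and $\pi'$ agree on $T$.* Fix a Borel lower set $B\subset\mathcal Z$. Put $\varphi(y)=\pi(B\mid y)$ and $\varphi'(y)=\pi'(B\mid y)$. A chain contains no points $(y,z),(\tilde y,\tilde z)$ with $y<\tilde y$, $z\notin B$ and $\tilde z\in B$. Hence
$$(1-\varphi(y))\,\varphi(\tilde y)=(1-\varphi'(y))\,\varphi'(\tilde y)=0\quad\text{for $\mu\otimes\mu$-a.e. pair with } y<\tilde y.$$

Let $y\in D=\{\varphi>\varphi'\}$ and $\tilde y\in E=\{\varphi<\varphi'\}$. If $y<\tilde y$, then $(1-\varphi'(y))\varphi'(\tilde y)>0$. If $\tilde y<y$, then $(1-\varphi(\tilde y))\varphi(y)>0$. So $\mu(D)\mu(E)=0$. Since $\varphi$ and $\varphi'$ both have integral $\nu(B)$, both sets are null.

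Thus $\pi(A\times B)=\pi'(A\times B)$ for all Borel $A$. Subtracting the cases $B=\{\cdot\le z\}$ and $B=\{\cdot<z\}$ shows that $\pi=\pi'$ on $\mathcal Y\times\{z\}$. Sum over the atoms of $\nu$, and argue symmetrically for those of $\mu$.

*Step 2: if $\pi(T)<1$, there are Borel lower sets with $0<\mu(A)=\nu(B)<1$.* Take $(y,z)\in C\setminus T$, and put $A=\{\cdot<y\}$ and $B=\{\cdot<z\}$. A point of $C$ with first coordinate in $A$ has second coordinate at most $z$. As $z$ is not an atom, $\mu(A)\le\nu(B)$. Symmetry gives equality.

It remains to avoid the values $0$ and $1$. The set $N$ of non-atoms $y$ with $\mu\{\cdot<y\}=0$ satisfies
$$\mu(N)^2\le2\int_N\mu\{\cdot\le y\}\,\mu(dy)=0.$$
Reversing the order handles the value $1$. So almost every point of $C\setminus T$ works.

*Step 3: ergodic decomposition.* Draw $Y_0\sim\mu$, and then successively $Z_k\sim\pi(\cdot\mid Y_k)$ and $Y_{k+1}\sim\pi'(\cdot\mid Z_k)$. The sequence $(Y_k,Z_k)_{k\ge0}$ is stationary, with $(Y_0,Z_0)\sim\pi$ and $(Y_1,Z_0)\sim\pi'$.

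Decompose its law into shift-ergodic components $P_\omega$. Let $\pi_\omega,\pi_\omega'$ be the laws of these two pairs under $P_\omega$. For almost every $\omega$ they are carried by $C,C'$. By stationarity they have common marginals $\mu_\omega,\nu_\omega$.

Fix such an $\omega$, and let Borel lower sets satisfy $\mu_\omega(A)=\nu_\omega(B)$. Under either coupling, $A\times B^c$ and $A^c\times B$ have equal mass. A chain cannot meet both sets, so both are null. Therefore
$$\mathbf 1_A(Y_0)=\mathbf 1_B(Z_0)=\mathbf 1_A(Y_1)\quad P_\omega\text{-a.s.},$$
and ergodicity gives $\mu_\omega(A)\in\{0,1\}$.

By Step 2, both $\pi_\omega$ and $\pi_\omega'$ are carried by the set $T$ formed from $\mu_\omega,\nu_\omega$. By Step 1 they are equal. Averaging over $\omega$ gives $\pi=\pi'$.

*Step 4: more factors.* A projection of a Borel chain is an analytic chain, so it contains a Borel chain that is conull for the projected law. By induction, the law of the first $m-1$ coordinates is determined. Order their product lexicographically, which is a Borel linear order. A chain in $m$ factors is a chain in the resulting two factors, so the case already proved applies. ∎

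**Proof of Theorem 4.5.** Fix contexts $x^1,\dots,x^m$ of node $i$. Intersect the finitely many conull sets from Definition 4.1. The image of the intersection under $u\mapsto(f_i(x^k,u))_k$ is an analytic chain, so $(f_i(x^k,U_i))_k$ has a comonotone law. Lemma 4.4 gives
$$\kappa_i(x^k)=\kappa_i'(x^k)\text{ for all }k\ \Longrightarrow\ (f_i(x^k,U_i))_k\overset{d}{=}(f_i'(x^k,U_i'))_k. \tag{3}$$

Suppose the models are Markovian. Let $N_i$ be the Borel set on which $\kappa_i\ne\kappa_i'$. Call an intervention *good* if, in $\mathcal M$ under that intervention, $\mathbf V_{<i}\notin N_i$ a.s. for all $i$.

We claim that the responses to any $m$ good interventions have the same joint law in both models. Assume this for the nodes before $i$, and condition on their values $x^1,\dots,x^m$ in the $m$ submodels. The noise of node $i$ is independent of these values, and almost surely none lies in $N_i$. The value of node $i$ in submodel $k$ is either a prescribed constant or $f_i(x^k,U_i)$. So (3) extends the claim to node $i$.

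(i) Here every $N_i$ is empty, so all interventions are good.

(ii) Here each $N_i$ is $P_{\mathbf V_{<i}}$-null. Draw $\mathbf A\sim\bigotimes_{j\in S}P_{V_j}$ independently of $\mathbf U$, and let $Q$ be the law of $\mathbf V_{[\mathbf A]}$ in $\mathcal M$. We show by induction that $Q_{\le j}\ll P_{\mathbf V_{\le j}}$. If $j\notin S$, then
$$Q_{\le j}=Q_{<j}\otimes\kappa_j\ll P_{\mathbf V_{<j}}\otimes\kappa_j=P_{\mathbf V_{\le j}}.$$
If $j\in S$, then
$$Q_{\le j}=Q_{<j}\otimes P_{V_j}\ll P_{\mathbf V_{<j}}\otimes P_{V_j}\ll P_{\mathbf V_{\le j}}.$$
Hence $Q_{<i}(N_i)=0$ for all $i$. By Fubini's theorem, almost every value of $\mathbf A$ is good.

(iii) Each $N_i$ is open, and is null for a law of full support. So it is empty.

(iv) Both models are reduced and $\kappa_i=\kappa_i'$. By (3), Lemma A.2 provides bijections $h_i$ satisfying (1). Lemma A.1 gives
$$\Gamma'_\sharp(\mathbf h_\sharp P_{\mathbf U})=P_{\mathbf V}=\Gamma'_\sharp P'_{\mathbf U}.$$
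The sections are injective, so $\Gamma'$ is a Borel injection and $\mathbf h_\sharp P_{\mathbf U}=P'_{\mathbf U}$. This proves $\mathcal M\sim_{\mathrm{EI}}\mathcal M'$, and Lemma A.1 gives $\mathcal M\sim_{\mathcal L_3}\mathcal M'$. ∎

**Proof of Proposition 4.3.** It suffices to construct a mechanism for one pair $(X,Y)=(\mathbf V_{<i},V_i)$, and then to give the nodes independent noises.

*One randomized rank.* Let $Y\sim m$ on a space with a Borel linear order, and let $W$ be an independent uniform variable on $[0,1]$. Put
$$R=m\{\cdot<Y\}+W\,m\{Y\}.$$
This is the conditional probability that an independent copy of $(Y,W)$ is lexicographically smaller. Ties have probability zero, so exchangeability gives $\mathbb ER^k=1/(k+1)$. Thus $R$ is uniform. Given $Y=y$, it ranges over an interval of length $m\{y\}$. So $R$ is independent of $Y$ only if $m$ is a point mass.

*Iteration.* Take independent uniform variables $W_\beta$, indexed by the countable ordinals and independent of $(X,Y)$. Recursively let $H_\beta=(X,(R_\gamma)_{\gamma<\beta})$, let $m_\beta$ be a regular conditional law of $Y$ given $H_\beta$, and put
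$$R_\beta=m_\beta\{\cdot<_XY\}+W_\beta\,m_\beta\{Y\}.$$
Each $R_\beta$ is uniform and independent of $H_\beta$.

Fix a countable generating algebra $(A_k)$ of the outcome space. The quantity
$$\sum_k2^{-k}\,\mathbb E\big[\mathbb P(Y\in A_k\mid H_\beta)^2\big]$$
is nondecreasing in $\beta$. It cannot increase strictly at uncountably many steps, so it takes the same value at some $\alpha$ and at $\alpha+1$. The conditional probabilities at these two stages then agree a.s. In other words, $Y$ and $R_\alpha$ are independent given $H_\alpha$.

Hence $m_\alpha$ is a.s. a point mass. So $Y=q(X,\mathbf R)$ a.s. for a Borel map $q$, where $\mathbf R=(R_\beta)_{\beta<\alpha}$ is independent of $X$.

*Monotonicity.* Let $D$ be the conull Borel set of $(x,\mathbf r)$ such that, for all $\beta<\alpha$,
$$m_\beta\{\cdot<_xq(x,\mathbf r)\}\le r_\beta\le m_\beta\{\cdot\le_xq(x,\mathbf r)\},$$
where $m_\beta$ is evaluated at $(x,\mathbf r_{<\beta})$.

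Suppose $(x,\mathbf r),(x,\mathbf r')\in D$ first differ at $\beta$, with $r_\beta<r_\beta'$. They share the measure $m_\beta$, so $q(x,\mathbf r')<_xq(x,\mathbf r)$ would give $r_\beta'\le r_\beta$. Thus $q(x,\cdot)$ is nondecreasing on the section $D_x$ for the lexicographic order of $[0,1]^\alpha$.

Set $f(x,\cdot)=q(x,\cdot)$ when $D_x$ is conull, which holds for almost every $x$. Let $f(x,\cdot)$ be a fixed constant otherwise. With noise $\mathbf R$, this mechanism generates $(X,Y)$ and meets Definition 4.1. ∎

### A.3 Identifying Mechanism Classes

**Proof of Theorem 5.2.** The implication (c)⇒(a) is (3), and (a)⇒(b) is trivial. Assume (b). We may suppose $|\Omega|\ge2$.

*Step 1: signs.* A *comparison* is a triple $p=(x,a,b)$ with $a\ne b$ in $\Omega$. Its reverse is $\bar p=(x,b,a)$. For $q=(x',c,d)$ with $x'\neq x$, write $p\approx q$ if some $f\in\mathcal F$ and $u,u'$ satisfy
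$$f(x,u)=a,\quad f(x,u')=b,\quad f(x',u)=c,\quad f(x',u')=d.$$

The relations $p\approx q$ and $p\approx\bar q$ cannot both hold. If they did, uniform noise on each witnessing pair would give two models with equal marginals and different joint laws.

At least one of them holds. By universality, some model is uniform on $\{a,b\}$ at $x$ and on $\{c,d\}$ at $x'$. It gives some mass $t$ to each of $(a,c),(b,d)$, and mass $\frac12-t$ to each of $(a,d),(b,c)$. If $t>0$ then $p\approx q$, and if $t<\frac12$ then $p\approx\bar q$.

Put $s(p,q)=1$ if $p\approx q$, and $s(p,q)=-1$ otherwise. Then $s(p,q)=s(q,p)=-s(p,\bar q)$.

In any model with the marginals just described, let $\sigma_p=1$ if the outcome at $x$ is $a$, and $\sigma_p=-1$ if it is $b$. Define $\sigma_q$ likewise. We have shown that $t\in\{0,\frac12\}$, and hence that $\sigma_p\sigma_q=s(p,q)$ a.s. Fitting three such marginals at once gives
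$$s(p,q)\,s(q,r)\,s(r,p)=1 \tag{4}$$
whenever $p,q,r$ lie in distinct contexts.

*Step 2: orientations.* Fix a comparison $p_0$ in a context $x_0$. For $q$ in any other context, put $\epsilon(q)=s(q,p_0)$. By (4),
$$s(q,q')=\epsilon(q)\epsilon(q') \tag{5}$$
for $q,q'$ in distinct contexts other than $x_0$.

For $p$ in context $x_0$, equations (4) and (5) give $s(p,q)\epsilon(q)=s(p,q')\epsilon(q')$ for such $q,q'$. There are at least two contexts besides $x_0$, so this value is the same for all $q$ outside $x_0$. Call it $\epsilon(p)$. Now (5) holds for any two comparisons in distinct contexts, and $\epsilon(\bar p)=-\epsilon(p)$ for all $p$.

Define $a<_xb$ to mean $\epsilon(x,a,b)=1$. For $a\ne b$, exactly one of $a<_xb$ and $b<_xa$ holds. By (5), $p\approx q$ implies $\epsilon(p)=\epsilon(q)$. So every $f\in\mathcal F$ satisfies (2).

*Step 3: transitivity.* Fix $x$, a three-point set $A\subset\Omega$, a context $x'\ne x$, and outcomes $c<_{x'}d$. Take a model that is uniform on $A$ at $x$ and on $\{c,d\}$ at $x'$. Let $L$ and $R$ be the sets of points of $A$ that occur with positive probability together with $c$ and with $d$, respectively.

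Then $L\cup R=A$. Since $\frac12>\frac13$, both sets have at least two points. If $l\in L$ and $r\in R$ are distinct, then $(x,l,r)\approx(x',c,d)$, so $l<_xr$. In particular $|L\cap R|\le1$.

Hence $L=\{l,m\}$ and $R=\{m,r\}$, with $l<_xm$, $m<_xr$ and $l<_xr$. So $<_x$ is transitive on $A$, and is therefore a linear order.

*Step 4: measurability and uniqueness.* Choose comparisons $q_1,q_2$ in distinct contexts with $\epsilon(q_1)=\epsilon(q_2)=1$. Then
$$\{\epsilon=1\}=\{p:p\approx q_1\}\cup\{p:p\approx q_2\},$$
which is analytic by definability. Its complement in the Borel set of comparisons is its image under reversal, and so is analytic too. Hence $\{\epsilon=1\}$ is Borel, which proves (c).

The sign function $\epsilon'$ of any other field satisfying (c) also obeys (5). So $\epsilon\epsilon'$ takes equal values on comparisons in distinct contexts, and is constant.

*Step 5: the full class.* Fix an order field. Its order preserving mechanisms form an identifying class by (3). To fit three finitely supported laws, use their quantile functions with a common uniform noise, and a constant in all other contexts.

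The tuples in Definition 5.1 are exactly those whose two pairs are not strictly ordered in opposite directions. Indeed, each such tuple is realized with a two-point noise space, again using a constant in the other contexts. These tuples form a Borel set. ∎

**Proof of Corollary 5.4.** Apply (2) to the additive mechanisms. For $x\ne x'$ and all $c\in\mathbb R^d$, we get $y<_xy'$ if and only if $y+c<_{x'}y'+c$. So all the orders equal one translation-invariant Borel order. The set $P=\{y:y>0\}$ is closed under addition, and $P$ and $-P$ partition $\mathbb R^d\setminus\{0\}$.

Fix $y\in P$. The Borel sets $I_\pm=\{t>0:ty\in\pm P\}$ partition $(0,\infty)$ and are closed under addition. Each is therefore invariant under multiplication by positive rationals. One of them has positive measure. By Steinhaus's theorem, the sum of that set with itself contains an interval, so the set is all of $(0,\infty)$. Since $1\in I_+$, it is $I_+$.

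Thus $P$ is a convex cone omitting $0$, and some nonzero linear form $\ell_1$ is nonnegative on it. It follows that $\ell_1(y)>0$ implies $y\in P$. Induction on $\ker\ell_1$ gives linear coordinates in which the order is lexicographic.

A transport $K$ is now a lexicographically increasing homeomorphism. If $y_1=y_1'$, then $K_1(y)\le K_1(y'+\varepsilon e_1)$ for all $\varepsilon>0$. By continuity and symmetry, $K_1$ depends only on $y_1$. The same holds for $K^{-1}$. So $K_1$ is an increasing bijection of $\mathbb R$, and $K$ maps each hyperplane $\{y_1=t\}$ onto another such hyperplane. Induction on $d$ shows that $K$ is TMI. ∎

### A.4 Triangular Monotonic SCM

For a vector $v$ and a linear form $\xi$, write $v\otimes\xi$ for the map $y\mapsto\xi(y)v$.

**Lemma A.3.** *Let $L\subset GL_e(\mathbb R)$ be a connected Lie subgroup with Lie algebra $\mathfrak l$. Suppose every Gaussian mixture on $\mathbb R^e$ is mapped to some Gaussian by a smooth diffeomorphism $g$ with $g(0)=0$, $Dg(0)=I$ and $Dg(y)\in L$ for all $y$. Then for every $\xi\ne0$ there is $v\ne0$ with $v\otimes\xi\in\mathfrak l$.*

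*Proof.* Suppose the conclusion fails for $\xi$, and choose coordinates with $\xi(y)=y_e$. Deleting the last column is then injective on $\mathfrak l$, so it is an immersion of $L$ at $I$. Near $I$ in $L$, the last column is therefore a smooth function $\Theta$ of the other columns. Every $g$ as in the statement satisfies, near $0$,
$$\partial_eg=\Theta(\partial_1g,\dots,\partial_{e-1}g).$$

Differentiate this equation repeatedly, and induct on the number of occurrences of $\partial_e$. Each derivative of $g$ at $0$ of order at most $k+1$ is then a fixed polynomial in those derivatives at $0$ of order at most $k+1$ that do not involve $\partial_e$. There are at most $e\binom{k+e}{e-1}$ such numbers.

The density of the mixture is $\rho(g(y))\det Dg(y)$, where $\rho$ is a Gaussian density. Its Taylor polynomial of degree $k$ at $0$ is thus a fixed smooth function of at most
$$e\binom{k+e}{e-1}+e+e^2=O(k^{e-1})$$
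parameters. Such polynomials form a space of dimension $\binom{k+e}{e}$, which is larger for large $k$. For such $k$, the Taylor polynomials of mixture densities form a null set.

That set is convex, so it lies in an affine hyperplane. Let $\phi$ be the standard Gaussian density. Applying this to the translates of $\phi$ gives a nonzero polynomial $p$ such that $p(\partial)\phi$ is constant. The constant is $0$ by decay at infinity. Taking Fourier transforms gives $p=0$, a contradiction. ∎

**Lemma A.4.** *Suppose a Lie algebra $\mathfrak l\subset\mathfrak{gl}_e(\mathbb R)$ satisfies the conclusion of Lemma A.3, and let $W$ be a minimal nonzero invariant subspace. Then $W\subset\mathfrak lw$ for every $w\ne0$. Moreover, if $v\otimes\xi\in\mathfrak l$ and $\xi|_W\ne0$, then $v\in W$.*

*Proof.* The second claim holds because $\mathbb Rv=(v\otimes\xi)W\subset W$.

Let $L$ be the connected group of $\mathfrak l$, and let $S_\xi=\{v:v\otimes\xi\in\mathfrak l\}$. This is the kernel of a linear map that depends linearly on $\xi$. Let $Z$ be the set of $\xi$ for which $\dim S_\xi$ is minimal and $\xi|_W\ne0$. Then $Z$ is open and dense, and $S_\xi$ varies continuously on $Z$.

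For $B\in L$ we have $BS_\xi=S_{\xi\circ B^{-1}}$, so $Z$ is invariant. The span of the $S_\xi$ with $\xi\in Z$ is therefore a nonzero invariant subspace of $W$, and equals $W$.

If $\xi\in Z$ and $\xi(w)\ne0$, then $S_\xi\subset\mathfrak lw$. Such $\xi$ are dense in $Z$, so by continuity the inclusion holds on all of $Z$. ∎

**Proof of Theorem 6.1.** The implication (c)⇒(a) follows from Proposition 4.2 and (3), and (a)⇒(d) is trivial.

If $g\in G$ preserves a law $\mu$, consider two models with noise $\mu$. The first has all sections equal to the identity. The second has one section replaced by $g$. Their marginals agree, but their joint laws differ unless $g$ is the identity $\mu$-a.e. Taking $\mu$ uniform on two exchanged points proves (a)⇒(b).

It remains to derive (c), first from (b) and then from (d).

*Step 1: the Lie algebra of Jacobians.* Let $G_0$ be the stabilizer of $0$, and let $H$ be the group $\{Dg(0):g\in G_0\}$. For $g\in G$ and $a\in\mathbb R^d$, the map
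$$g_a(y)=g(a+y)-g(a)$$
lies in $G_0$. So $H$ contains every Jacobian of every element of $G$.

A *path* is a family $(\Phi_t)_{t\in\mathbb R}$ in $G_0$, jointly smooth in $(t,y)$, with $\Phi_0=\mathrm{id}$. Its *velocity* is $\frac{d}{dt}D\Phi_t(0)$ at $t=0$. Let $\mathfrak h$ be the set of velocities.

Composing paths and rescaling time show that $\mathfrak h$ is a vector space. Conjugating paths shows that $H$ normalizes $\mathfrak h$. For $Y\in\mathfrak h$, differentiating $D\Phi_t(0)\,Y\,D\Phi_t(0)^{-1}$ shows that $\mathfrak h$ is a Lie algebra. Let $H_0$ be its connected group.

For any path and any $s$, the family $t\mapsto\Phi_s^{-1}\circ\Phi_{s+t}$ is a path. So $B(s)=D\Phi_s(0)$ satisfies $B^{-1}B'\in\mathfrak h$, and stays in $H_0$. The path $t\mapsto g_0^{-1}\circ g_{ta}$ gives
$$Dg(0)^{-1}Dg(a)\in H_0\qquad(g\in G,\ a\in\mathbb R^d). \tag{6}$$

Choose paths $\Phi^1,\dots,\Phi^m$ whose velocities form a basis of $\mathfrak h$, and put
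$$\Psi_{\mathbf t}=\Phi^1_{t_1}\circ\dots\circ\Phi^m_{t_m}.$$
The matrices $D\Psi_{\mathbf t}(0)$ cover a neighbourhood of $I$ in $H_0$. Hence $H_0\subset H$.

*Step 2: orbits.* Let $0=E_0\subsetneq\dots\subsetneq E_r=\mathbb R^d$ be a maximal chain of $\mathfrak h$-invariant subspaces. We check that the image of $H_0$ on each $\mathbb R^d/E_{j-1}$ satisfies the hypothesis of Lemma A.3.

Any Gaussian mixture on the quotient is the projection of a Gaussian mixture $\nu$ on $\mathbb R^d$. Choose $g\in G$ carrying $\nu$ to the standard Gaussian, and put $\tilde g=Dg(0)^{-1}(g-g(0))$. Then $\tilde g_\sharp\nu$ is Gaussian. By (6), all Jacobians of $\tilde g$ and $\tilde g^{-1}$ lie in $H_0$. Both maps therefore send cosets of $E_{j-1}$ into cosets, and $\tilde g$ induces the required diffeomorphism of the quotient.

Lemma A.4, with $W=E_j/E_{j-1}$, now gives $E_j\subset\mathfrak hw+E_{j-1}$ whenever $w\notin E_{j-1}$. Using this successively for the indices $1,\dots,j$ yields
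$$\mathfrak hw=E_j\qquad\text{for all }w\in E_j\setminus E_{j-1}. \tag{7}$$

Equation (7) has two consequences. First, the $H_0$-orbits in $E_j\setminus E_{j-1}$ are open in $E_j$, so they are the connected components of $E_j\setminus E_{j-1}$. Second, the $E_j$ are the only $\mathfrak h$-invariant subspaces. Since $H$ normalizes $\mathfrak h$, it preserves each of them.

Suppose every quotient $E_j/E_{j-1}$ is a line on which $H$ acts by positive scalars. Choose a basis whose last $j$ vectors span $E_j$, for each $j$. All Jacobians are then lower triangular with positive diagonal, which is (c). We show that both (b) and (d) force this situation.

*Step 3: (b) implies (c).* Suppose some $E_j/E_{j-1}$ has dimension at least two, or is a line on which an element of $H$ acts by a negative scalar. In either case $H$ is transitive on $E_j\setminus E_{j-1}$. Choose $w$ in this set and $k\in G_0$ with $Dk(0)w=-w$. Define
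$$F(\mathbf t,\varepsilon)=\int_0^1D(k\circ\Psi_{\mathbf t})(s\varepsilon w)\,w\,ds.$$
This map is smooth, takes values in $E_j$, and satisfies $\varepsilon F(\mathbf t,\varepsilon)=k(\Psi_{\mathbf t}(\varepsilon w))$.

We have $F(0,0)=-w$. By (7), the derivative of $F$ in $\mathbf t$ at $(0,0)$ has image $Dk(0)\,\mathfrak hw=E_j$. The implicit function theorem gives $\mathbf t$ and $\varepsilon\ne0$ with $F(\mathbf t,\varepsilon)=-w$. Then
$$y\mapsto k(\Psi_{\mathbf t}(y))+\varepsilon w$$
belongs to $G$ and exchanges $0$ and $\varepsilon w$. This contradicts (b).

*Step 4: (d) implies (c) when $H\subset G$.* A compact matrix group preserves some centred Gaussian. By the comparison of models at the start of the proof, (d) implies that $H$ has no nontrivial compact subgroup.

We use standard structure theory (Knapp, 2002). A real Lie algebra that is not solvable contains $\mathfrak{sl}_2(\mathbb R)$ or $\mathfrak{su}(2)$. Finite-dimensional representations of these algebras integrate to $SL_2(\mathbb R)$ and $SU(2)$. If $\mathfrak h$ contained either, a circle subgroup would have nontrivial compact image in $H_0$. So $\mathfrak h$ is solvable.

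By Lie's theorem, $\mathfrak h$ acts commutatively on each irreducible quotient $W=E_j/E_{j-1}$. By Schur's lemma, each of its elements acts on $W$ as zero or invertibly. Lemmas A.3 and A.4 supply an element acting on $W$ with rank one. Hence $\dim W=1$, and $r=d$.

The same lemmas show that the algebra induced on $\mathbb R^d/E_{j-1}$ contains $W\otimes\xi$ whenever $\xi|_W\ne0$. By linearity this holds for all $\xi$. Put $\mathfrak h_j=\{X\in\mathfrak h:X\mathbb R^d\subset E_j\}$. Then $\dim(\mathfrak h_j/\mathfrak h_{j-1})=d-j+1$, so $\dim\mathfrak h=d(d+1)/2$.

Thus, in a basis adapted to the $E_j$, the group $H_0$ consists of all lower triangular matrices with positive diagonal. If an element of $H$ had a negative diagonal entry, $H$ would contain a diagonal sign matrix other than $I$. That matrix generates a nontrivial compact subgroup, which is impossible. This proves (c). ∎
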